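# On the Limits of Threshold Adjustment in Trimming Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are removed from a binary naive Bayes classifier, a new threshold imitates the original decisions as well as any function of the remaining features can. In the terms of Choi and Van den Broeck, the maximum achievable agreement (MAA) equals the maximum potential agreement (MPA). We determine how far this result extends to $m$ classes, with one adjustable threshold per class. Among naive Bayes classifiers that return the most probable class and have MPA at least $a$, the worst-case MAA is
$$\Theta\left(\frac1m+\frac{a^2}{\sqrt{1+m(1-a)}}\right).$$
Thresholds can therefore lose a factor $\Theta(m^{3/4})$ in agreement and $\Theta(m)$ in disagreement, and no more. At $a=1-G(G-1)/m$, for a fixed integer $G\ge2$, the worst case tends to exactly $1/G$ as $m$ grows. The guarantee comes from an algorithm that samples the thresholds, and it is matched by explicit two-feature classifiers. We also find the worst case, up to absolute constants, when the original thresholds are unequal.

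## 1 Introduction

A Bayesian classifier decides by comparing posterior probabilities with thresholds. When some features are too expensive to observe, one would like to drop them and still reach the same decisions. The same-decision probability [Choi et al., 2012] measures how likely a decision is to survive further observations, and its expectation has been used to select features under a fixed threshold [Chen et al., 2015; Choi et al., 2017].

Choi and Van den Broeck [2018] proposed *trimming*, which selects a new threshold together with the features. They attach two scores to a feature subset. The MAA is the best agreement with the original classifier that a new threshold achieves. The MPA is the best agreement that any function of the subset achieves. For a binary class, they prove that the scores coincide whenever the kept and removed features are independent given the class. Their naive Bayes algorithm rests on this equality.

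Many diagnostic problems have more than two outcomes. The usual counterpart of a threshold is then one weight per class [Lachiche and Flach, 2003]. Optimizing such weights under a general cost matrix is NP-hard [Bourke et al., 2008], but this says nothing about how good the optimal weights are. Khosravi et al. [2019] handle missing features, including in multiclass models, by computing expected predictions rather than by adjusting thresholds. For more than two classes, we know of no earlier relation between the two scores beyond the immediate $1/m\le\mathrm{MAA}\le\mathrm{MPA}$.

| Class | Value of $Y$ | Weight at $X=1$ | Weight at $X=2$ |
|---|---|---|---|
| leader $\ell_1$ | 1 | 10 | 11 |
| each of ten shadows of $\ell_1$ | 1 | 9 | 0 |
| leader $\ell_2$ | 2 | 11 | 10 |
| each of ten shadows of $\ell_2$ | 2 | 0 | 9 |

*Table 1: A naive Bayes model with 22 classes and two binary features. Joint probabilities are the weights divided by 222.*

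Table 1 shows that the equality can fail badly. After $Y$ is removed, the original decision can be predicted 90% of the time, yet no choice of 22 thresholds does better than 50%. How large can such a gap be?

We answer this question up to absolute constants, for every number of classes and every value of the MPA, under the independence assumption of the binary result. First, we give a randomized rule for choosing thresholds. For a classifier that returns the most probable class, it proves
$$\mathrm{MAA}\ \ge\ \mathrm{MPA}^2/G,\qquad\text{where } G\ge1 \text{ and } G(G-1)=m(1-\mathrm{MPA}).$$
Second, we construct two families of classifiers which show that this bound, combined with $1/m$, is optimal up to a constant factor. For fixed integer $G$ and growing $m$, its constant is optimal too. Both results extend to original thresholds of bounded ratio. With no bound on that ratio, the MAA can approach $1/(m-1)$ while the MPA approaches 1. Finally, we show that selecting features by MPA, which is exact for binary naive Bayes, can lose a factor linear in $m$ in disagreement.

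## 2 Agreement with Many Classes

All variables take finitely many values. Bold letters denote sets of variables and their instantiations. The class $C$ takes values in $[m]=\{1,\dots,m\}$, where $m\ge2$ and every class has positive prior. We only classify instances of positive probability.

A *Bayesian classifier* is a tuple $\alpha=(C,\mathbf F,T)$ with thresholds $T\in(0,\infty)^m$. Its decision is
$$C_T(\mathbf f)=\arg\max_c\ \Pr(c\mid\mathbf f)/T_c,$$
with ties going to the smallest index. Its *skew* is $\kappa=\max_cT_c/\min_cT_c$. Skew 1 gives the most probable class. For $m=2$, the rule compares $\Pr(1\mid\mathbf f)$ with the single threshold $T_1/(T_1+T_2)$.

### 2.1 Example and Motivation

Think of Table 1 as two families of diseases, with a costly test $Y$ that identifies the family and a cheap test $X$. Within each family the leader is always the most probable disease, so the full classifier returns $\ell_Y$.

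Suppose we only observe $X=1$. The shadows are never returned, but they give the first family weight 100, against 11 for the second. The best guess is therefore $\ell_1$. By symmetry, guessing $\ell_X$ agrees with the full classifier with probability $100/111$.

The posteriors of the leaders point the other way. Returning $\ell_1$ at $X=1$ requires $\ell_1$ to have a lower threshold than $\ell_2$, and returning $\ell_2$ at $X=2$ requires the opposite. Hence thresholds achieve at most $(100+11)/222=1/2$.

Three classes already suffice for a gap. Keep only $\ell_1$, one of its shadows, and $\ell_2$, with weights $(10,10)$, $(9,0)$ and $(12,11)$. The best guess then has agreement $30/52$, and the best thresholds have $29/52$.

### 2.2 Formalization

Write $\mathbf X$ for the kept features, $\mathbf Y=\mathbf F\setminus\mathbf X$ for the removed ones, and $D=C_T(\mathbf{XY})$ for the original decision. The following notions are those of Choi and Van den Broeck [2018], with vector thresholds.

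**Definition 1.** A *trimming* of $\alpha$ is a classifier $(C,\mathbf X,T')$ over the same distribution, with any $T'\in(0,\infty)^m$. Its *expected classification agreement* (ECA) is $\Pr(C_{T'}(\mathbf X)=D)$. The MAA of $\mathbf X$ is the largest ECA over all $T'$, and
$$\mathrm{MPA}=\sum_{\mathbf x}\Pr(\mathbf x)\max_c\Pr(D=c\mid\mathbf x).$$

We call one minus an agreement a *disagreement*.

**Definition 2.** A *split* is a classifier together with a subset $\mathbf X$ such that $\mathbf X$ and $\mathbf Y$ are independent given $C$.

Every feature subset of a naive Bayes classifier gives a split. The result that we extend is the following.

**Proposition 1** (Choi and Van den Broeck [2018], Proposition 3). *Every split with two classes has $\mathrm{MAA}=\mathrm{MPA}$.*

The original statement also permits new thresholds outside $(0,1)$. These only add the option of returning a class of posterior zero, which never agrees with $D$ here.

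For any $m$, a small enough $T'_c$ makes the trimming return $c$ whenever $c$ has positive posterior. Therefore
$$\mathrm{MAA}\ge\max_c\Pr(D=c)\ge 1/m.\tag{1}$$

## 3 Sampling the Thresholds

Fix a split, and let
$$q_c(\mathbf y)=\Pr(\mathbf y\mid c),\qquad \rho(\mathbf y)=\frac1m\sum_cq_c(\mathbf y).$$
We discard all $\mathbf y$ with $\rho(\mathbf y)=0$.

Dividing each $T_c$ by $q_c(\mathbf y)$ amounts to imputing the value $\mathbf y$. If $\mathbf X$ and $\mathbf Y$ were marginally independent, one random imputation would lose at most a factor of two in disagreement, by the argument of Cover and Hart [1967]. In a split, however, the plausible values of $\mathbf y$ depend on $\mathbf x$, and the thresholds must be fixed before $\mathbf x$ is seen.

Algorithm 1 combines many imputations in one threshold vector, in such a way that each $\mathbf x$ selects one of them.

> **Algorithm 1** SAMPLE-THRESHOLDS
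>
> **Input:** a split and an exponent $\gamma\in[1/2,1]$
>
> 1. Set $t\leftarrow0$ and $b_c\leftarrow0$ for all $c$.
> 2. Increase $t$ by an independent exponential variable of mean 1.
> 3. Draw $\mathbf y$ from $\rho$, independently.
> 4. For all $c$, set $b_c\leftarrow\max\{b_c,\ t^{-1/\gamma}q_c(\mathbf y)/\rho(\mathbf y)\}$.
> 5. If $\min_cb_c<m\,t^{-1/\gamma}$, go to line 2.
> 6. Return $T'_c=T_c/b_c$ for all $c$.

The sampling device is classical. The vector $b$ is max-stable [de Haan, 1984], and such vectors serve as noise in random utility models [Dagsvik, 1995]. Related races appear in correlated rounding [Kleinberg and Tardos, 2002], in the Poisson functional representation [Li and El Gamal, 2018], and, with a similar stopping rule, in A\* sampling [Maddison et al., 2014]. Our contribution is to use the race to choose thresholds, with a base measure and an exponent that give the optimal guarantee.

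**Proposition 2.** *On any split, Algorithm 1 draws at most $1+m(1+\ln m)$ samples in expectation. For each $\mathbf x$, its output satisfies $C_{T'}(\mathbf x)=C_T(\mathbf x\mathbf y^\star)$, where the random value $\mathbf y^\star$ equals $\mathbf y$ with probability proportional to*
$$M_{\mathbf x}(\mathbf y)^\gamma\rho(\mathbf y)^{1-\gamma},\qquad M_{\mathbf x}(\mathbf y)=\max_c\ \Pr(c\mid\mathbf x)\,q_c(\mathbf y)/T_c.$$

In a naive Bayes model, each iteration takes a number of arithmetic operations linear in the model size. Comparing the law of $\mathbf y^\star$ with $\Pr(\mathbf y\mid\mathbf x)$ gives the guarantee.

**Proposition 3.** *Consider a split with $m$ classes, skew $\kappa$ and $\mathrm{MPA}=a$. Let $\lambda=\kappa m(1-a)$ and $K_\gamma=\sup_{0<z<1}z^{2\gamma-1}(1-z)^{1-\gamma}$. The trimming returned by Algorithm 1 has expected ECA at least*
$$\frac{a}{1+K_\gamma(\lambda/a^2)^\gamma}.$$

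Different exponents yield different consequences.

**Corollary 1.** *In the same setting, let $G\ge1$ solve $G(G-1)=\lambda$. Then:*

1. $\mathrm{MAA}\ge a^2/G$;
2. $1-\mathrm{MAA}\le(\kappa m+1)(1-\mathrm{MPA})$;
3. $\mathrm{MPA}/\mathrm{MAA}\le\min\{m,\ 1+(\kappa m^3)^{1/4}\}$.

All proofs are in the appendix.

## 4 Worst-Case Classifiers

We now show that these bounds are tight. The models in this section are naive Bayes models with a kept feature $X$ and a removed feature $Y$, specified by nonnegative weights:
$$\Pr(c,x,y)\ \propto\ W_c(x)V_c(y).$$
The original decision maximizes the score $W_c(x)V_c(y)/T_c$. A trimming maximizes $W_c(x)$ times a positive factor that depends only on $c$. If it returns $c$ at $x$ and $c'$ at $x'$, then multiplying the two comparisons gives
$$W_c(x)\,W_{c'}(x')\ \ge\ W_{c'}(x)\,W_c(x').\tag{2}$$
This is the two-point case of cyclic monotonicity [Rochet, 1987]. It is the only property of trimmings that our upper bounds on the MAA use.

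### 4.1 Shadow Classes

The first family generalizes Table 1. There are $G$ groups, each with one leader and $r$ shadows. Both features take values in $[G]$. For a class in group $g$, the function $V_c$ is the indicator of $y=g$. The remaining parameters are as follows, where $0<\varepsilon<1/2$.

| Class in group $g$ | $T_c$ | $W_c(g)$ | $W_c(x)$ for $x\ne g$ |
|---|---|---|---|
| leader $\ell_g$ | $1$ | $1$ | $1+\varepsilon$ |
| shadow | $\kappa$ | $\kappa(1-\varepsilon)$ | $0$ |

We may also add a value of $X$ that identifies the class. This scales both disagreements by a common factor $\theta$.

**Proposition 4.** *For integers $G\ge2$, $r\ge1$ and reals $\kappa\ge1$, $0<\theta\le1$, there is a two-feature naive Bayes split with $G(r+1)$ classes and skew $\kappa$ such that*
$$1-\mathrm{MAA}=\theta\,\frac{G-1}{G},\qquad 0<1-\mathrm{MPA}<\theta\,\frac{G-1}{\kappa r}.$$

### 4.2 Decoy Classes

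When the MPA is small, the first family is not the worst, because a trimming that misses the best guess still earns a fair amount from a wrong leader. The second family reduces this reward by scattering the other decisions over many *decoy* classes.

There are $G$ groups of $k$ *cells* each. The value of $X$ is a cell, and the value of $Y$ is a pair $(z,j)$ of a cell and an index $j\in[k]$. Each cell has a leader, each group has $r=\lceil G/\kappa\rceil$ shadows, and each value of $Y$ has a decoy.

| Class | $V_c$ is the indicator of | $T_c$ | $W_c(x)$ |
|---|---|---|---|
| shadow of group $g$ | all $(z,j)$ with $z$ in group $g$ | $\kappa$ | $\kappa$ if $x$ is in group $g$; else $0$ |
| leader $\ell_z$ | $\{z\}\times[k]$ | $1$ | $2$ if $x=z$; else $3$ |
| decoy $d_{z,j}$ | $\{(z,j)\}$ | $1$ | $0$ if $x=z$; $4$ if $x$ is another cell in the group of $z$; else $5$ |

**Proposition 5.** *For integers $G,k\ge1$ and real $\kappa\ge1$, this split has skew $\kappa$, at most $G^2/\kappa+3k^2G$ classes, and*
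$$\mathrm{MPA}\ge\frac1{9k},\qquad\mathrm{MAA}\le\frac{12}{k^2G}.$$

Zero probabilities are not essential to either family. The original decisions involve no ties, and every violation of (2) that we use is strict. Replacing the zeros by small enough positive weights therefore changes the bounds arbitrarily little.

### 4.3 Worst-Case Agreement

**Definition 3.** The *worst-case agreement* $\Phi(m,\kappa,a)$ is the infimum of the MAA over all splits with at most $m$ classes, skew at most $\kappa$, and MPA at least $a$.

Our main result combines the algorithm with the two families.

**Proposition 6.** *Let $m\ge2$ and $\kappa\ge1$.*

1. *For all $a\in[0,1]$, with absolute implied constants,*
$$\Phi(m,\kappa,a)=\Theta\left(\frac1m+\frac{a^2}{\sqrt{1+\kappa m(1-a)}}\right).$$
2. *If $G\ge2$ is an integer, $m\ge G^2$, and $a=1-G(G-1)/(\kappa m)$, then*
$$\left|\Phi(m,\kappa,a)-\frac1G\right|\le\frac{2G}{m}.$$

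*Both statements also hold when the infimum is restricted to naive Bayes models with two features.*

**Corollary 2.** *Among splits with at most $m$ classes and skew at most $\kappa$, the supremum of $\mathrm{MPA}/\mathrm{MAA}$ is $\Theta(\min\{m,(\kappa m^3)^{1/4}\})$. For $m\ge4$, the supremum of $(1-\mathrm{MAA})/(1-\mathrm{MPA})$ over those with $\mathrm{MPA}<1$ lies between $\kappa(m-3)/4$ and $\kappa m+1$.*

For skew 1, the ratio $m^{3/4}$ arises when the MPA is of order $m^{-1/4}$. The best thresholds can then be within a constant factor of guessing a class uniformly at random.

### 4.4 Unbounded Skew

For fixed $m$ and $\kappa$, Corollary 1 forces the MAA to tend to 1 with the MPA. For two classes this needs no bound on the skew. The next result shows that it does need one from three classes on, and identifies the exact limit.

**Proposition 7.** *Every split with $m$ classes, whatever its skew, satisfies*
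$$\mathrm{MAA}\ge\frac{1-m(1-\mathrm{MPA})}{m-1}.$$
*Conversely, for every $m\ge2$ and $\varepsilon>0$, some two-feature naive Bayes split with $m$ classes has $\mathrm{MPA}\ge1-\varepsilon$ and $\mathrm{MAA}\le1/(m-1)+\varepsilon$.*

## 5 Consequences for Trimming Algorithms

In the trimming problem, features have costs, and one seeks the subset of largest MAA within a budget. For binary naive Bayes, Proposition 1 allows the search to maximize the MPA instead. With more classes this is only an approximation.

**Proposition 8.** *Consider a naive Bayes classifier with at most $m$ classes and skew at most $\kappa$. Choose a subset of largest MPA within the budget, and then choose its best thresholds. The resulting disagreement is at most $\kappa m+1$ times that of an optimal trimming. For $m\ge4$ it can be at least $\kappa(m-3)/4$ times as large, even with three binary features.*

One might hope to reach the MPA by refitting all the parameters of the smaller model, instead of only its thresholds. A linear gap in disagreement remains.

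**Proposition 9.** *For each $m=4r+2$ with integer $r\ge1$, there is a naive Bayes classifier with $m$ classes, skew 1, and binary features $X_1,X_2,Y$, for which $\{X_1,X_2\}$ has MPA at least $1-8/m$. Yet every naive Bayes classifier on $X_1,X_2$, with any parameters and thresholds, disagrees with it with probability at least $1/4$ under the original distribution.*

## 6 Conclusion

Under class-conditional independence, adjusting thresholds is guaranteed to be lossless only for two classes. For $m$ classes we determined the worst-case agreement up to absolute constants, as a function of the potential agreement and the skew. At the operating points of Proposition 6(2), we also found the asymptotically exact constant. We have not found the exact constant elsewhere. In particular, the leading constant in the disagreement ratio $\Theta(\kappa m)$ is only known to lie between $1/4$ and $1$.

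## A Proof of Proposition 2

Imagine that the loop runs forever. The values of $t$ form a Poisson process of rate 1, with independent marks drawn from $\rho$. The first arrival times $t_{\mathbf y}$ of the marks are therefore independent exponential variables with rates $\rho(\mathbf y)$. The limiting values are
$$b_c=\max_{\mathbf y}\ t_{\mathbf y}^{-1/\gamma}q_c(\mathbf y)/\rho(\mathbf y)>0.$$

Let $\tau=\max_c(m/b_c)^\gamma$. Since $q_c/\rho\le m$, each of the maxima defining $b$ is attained by time $\tau$. The stopping condition fails before $\tau$ and holds from $\tau$ on. Thus $\tau$ is a stopping time, and the algorithm ends with the limiting values at the first arrival at or after $\tau$.

The variable $(m/b_c)^\gamma$ is a minimum of independent exponentials, of total rate
$$\sum_{\mathbf y}\rho(\mathbf y)\left(\frac{q_c(\mathbf y)}{m\rho(\mathbf y)}\right)^\gamma\ge\sum_{\mathbf y}\frac{q_c(\mathbf y)}m=\frac1m.$$
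So $\tau$ exceeds $t$ with probability at most $\min\{1,me^{-t/m}\}$, and $\mathbb E\tau\le m(1+\ln m)$. By optional stopping, the expected number of arrivals up to $\tau$ is $\mathbb E\tau$. The algorithm uses at most one more.

Now fix $\mathbf x$. The trimming returns the smallest class that occurs in a pair $(c,\mathbf y)$ maximizing
$$\frac{\Pr(c\mid\mathbf x)q_c(\mathbf y)}{T_c}\cdot\frac{1}{\rho(\mathbf y)\,t_{\mathbf y}^{1/\gamma}}.$$
In such a pair, $\mathbf y$ minimizes $t_{\mathbf y}(\rho(\mathbf y)/M_{\mathbf x}(\mathbf y))^\gamma$ among the values with $M_{\mathbf x}(\mathbf y)>0$. These variables are independent exponentials with rates $M_{\mathbf x}(\mathbf y)^\gamma\rho(\mathbf y)^{1-\gamma}$. The minimizer $\mathbf y^\star$ is thus almost surely unique and has the stated law.

The class then maximizes $\Pr(c\mid\mathbf x)q_c(\mathbf y^\star)/T_c$. By conditional independence, this is proportional to $\Pr(c\mid\mathbf x\mathbf y^\star)/T_c$. Both classifiers break ties in the same way, so $C_{T'}(\mathbf x)=C_T(\mathbf x\mathbf y^\star)$. ∎

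## B Proof of Proposition 3

Rescale the thresholds so that $1\le1/T_c\le\kappa$ for all $c$. For $0<u\le1$, define
$$\omega(u)=K_\gamma\left(\frac{\kappa m(1-u)}{u^2}\right)^\gamma,\qquad\varphi(u)=\frac{u}{1+\omega(u)}.$$
We use two claims.

**Claim 1.** *Fix $\mathbf x$ and a set $A$ with $u=\Pr(\mathbf Y\in A\mid\mathbf x)>0$. Then $\mathbf y^\star\in A$ with probability at least $1/(1+\omega(u))$.*

**Claim 2.** *The function $\varphi$ is convex on $(0,1]$.*

Assume both for the moment. For each $\mathbf x$, let $g(\mathbf x)$ be a most likely value of $D$ given $\mathbf x$, and let $u_{\mathbf x}$ be its conditional probability. Apply Claim 1 to the set of $\mathbf y$ with $\Pr(\mathbf{xy})>0$ and $C_T(\mathbf{xy})=g(\mathbf x)$. By Proposition 2, the trimming returns $g(\mathbf x)$ with probability at least $1/(1+\omega(u_{\mathbf x}))$. By Claim 2 and Jensen's inequality, its expected ECA is at least
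$$\sum_{\mathbf x}\Pr(\mathbf x)\varphi(u_{\mathbf x})\ge\varphi\Big(\sum_{\mathbf x}\Pr(\mathbf x)u_{\mathbf x}\Big)=\varphi(a).$$
This is the proposition.

**Proof of Claim 1.** Write $w_c=\Pr(c\mid\mathbf x)$, $M=M_{\mathbf x}$, and $p(\mathbf y)=\Pr(\mathbf y\mid\mathbf x)=\sum_cw_cq_c(\mathbf y)$. At every $\mathbf y$ we have $w_cq_c\le M\le\kappa p$. By Cauchy–Schwarz,
$$p\le\sqrt M\sum_c\sqrt{w_cq_c}\le\sqrt M\,\Big(\sum_cw_c\Big)^{1/2}\Big(\sum_cq_c\Big)^{1/2}=\sqrt{mM\rho}.\tag{3}$$

If $u=1$, then $M$ vanishes outside $A$ and the claim holds. Otherwise $z=\rho(A)$ lies in $(0,1)$. By (3), and by Jensen's inequality with exponent $2\gamma\ge1$,
$$\sum_{\mathbf y\in A}M^\gamma\rho^{1-\gamma}\ \ge\ m^{-\gamma}\sum_{\mathbf y\in A}\rho\,(p/\rho)^{2\gamma}\ \ge\ m^{-\gamma}u^{2\gamma}z^{1-2\gamma}.$$
By Hölder's inequality and $M\le\kappa p$,
$$\sum_{\mathbf y\notin A}M^\gamma\rho^{1-\gamma}\ \le\ (\kappa(1-u))^\gamma(1-z)^{1-\gamma}.$$
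The odds against $\mathbf y^\star\in A$ equal the second sum divided by the first. They are therefore at most
$$\left(\frac{\kappa m(1-u)}{u^2}\right)^\gamma z^{2\gamma-1}(1-z)^{1-\gamma}\le\omega(u).$$

**Proof of Claim 2.** Let $0<u<1$ and $v=1-u$, and put
$$L=-\frac{\omega'}{\omega}=\frac\gamma v+\frac{2\gamma}u=\frac{\gamma(1+v)}{uv}.$$
Differentiating $\varphi$ twice gives
$$\begin{aligned}\frac{(1+\omega)^2}{\omega}\varphi''&=2L+uL'-uL^2+2uL^2\frac{\omega}{1+\omega}\\&=\frac{\gamma(1-\gamma)u}{v^2}-\frac{2\gamma(2\gamma-1)}{uv}+\frac{2\gamma^2(1+v)^2}{uv^2}\cdot\frac{\omega}{1+\omega}.\end{aligned}$$
Taking $z=1/2$ shows that $K_\gamma\ge2^{-\gamma}$. Since $\kappa m\ge2$, it follows that $\omega\ge v^\gamma\ge v$, and so $\omega/(1+\omega)\ge v/(1+v)$.

The last term is therefore at least $2\gamma^2/(uv)$. This covers the negative term, because $\gamma\ge2\gamma-1$. The first term is nonnegative, so $\varphi''\ge0$. Convexity extends to $u=1$ by continuity. ∎

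## C Proof of Corollary 1

**Part 1.** If $a=1$, Proposition 3 gives $\mathrm{MAA}=1$. Otherwise, let $H=G/a>1$ and $\gamma=H/(2H-1)$. The supremum defining $K_\gamma$ is attained at $z=(2\gamma-1)/\gamma=1/H$, so
$$K_\gamma=(H-1)^{1-\gamma}H^{-\gamma}.$$
Also $\lambda/a^2\le G(G-a)/a^2=H(H-1)$. Hence $K_\gamma(\lambda/a^2)^\gamma\le H-1$, and $\mathrm{MAA}\ge a/H=a^2/G$.

**Part 2.** Take $\gamma=1$, for which $K_\gamma=1$. Since $a^2+\lambda\ge a^2+2(1-a)\ge1$,
$$1-\mathrm{MAA}\le\frac{a^2(1-a)+\lambda}{a^2+\lambda}\le(1+\kappa m)(1-a).$$

**Part 3.** Take $\gamma=1/2$, for which again $K_\gamma=1$. The ratio $Q=a/\mathrm{MAA}\ge1$ satisfies $Q-1\le\sqrt{\kappa m}/a$. By (1), it also satisfies $Q\le ma\le m$. Multiplying gives $(Q-1)^2\le m\sqrt{\kappa m}$. ∎

## D Proof of Proposition 4

First let $\theta=1$, and use the model of Section 4.1. At $(x,y)$, only classes of group $y$ can have positive score. The leader scores at least 1 and each shadow at most $1-\varepsilon$, so $D=\ell_Y$.

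Put $R=1+r\kappa(1-\varepsilon)$ and $N=R+(G-1)(1+\varepsilon)$. Note that $R>1+\varepsilon$. The feature $X$ is uniform. Given $X=x$, the decision is $\ell_x$ with probability $R/N$, and is each other leader with probability $(1+\varepsilon)/N$. Thus
$$1-\mathrm{MPA}=\frac{(G-1)(1+\varepsilon)}N\ \longrightarrow\ \frac{G-1}{\kappa r+G}\qquad(\varepsilon\to0).$$
For small $\varepsilon$, this is below $(G-1)/(\kappa r)$.

If a trimming returned $\ell_x$ at $x$ and $\ell_{x'}$ at $x'\ne x$, then (2) would give $1\ge(1+\varepsilon)^2$. So it returns $\ell_x$ for at most one $x$, and its ECA is at most
$$\frac1G\cdot\frac{R+(G-1)(1+\varepsilon)}N=\frac1G.$$
Always returning $\ell_1$ attains this value.

For $\theta<1$, add a value $x_0$ at which only $\ell_1$ has positive weight, chosen so that $\Pr(x_0)=1-\theta$. At $x_0$, the original classifier and all trimmings return $\ell_1$. Posteriors at the other values do not change. Both disagreements are therefore multiplied by $\theta$. ∎

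## E Proof of Proposition 5

The number of classes is $Gr+kG+k^2G\le G^2/\kappa+3k^2G$.

Consider an instance $(x,(z,j))$. Shadows score at most 1. If $z=x$, the leader $\ell_x$ wins with score 2. Otherwise the decoy $d_{z,j}$ wins, with score 4 or 5 against the leader's 3.

Let $R=r\kappa\ge G$. The total weight of the instance is $R+2$ if $z=x$, is $R+7$ if $z$ is another cell in the group of $x$, and is 8 otherwise. Hence $X$ is uniform, and each of its values has weight
$$N=k\big[(R+2)+(k-1)(R+7)+8k(G-1)\big].$$
We have $k^2(R+2)\le N\le k^2(R+8G)\le9k^2R$. Guessing $\ell_X$ shows that $\mathrm{MPA}\ge k(R+2)/N\ge1/(9k)$.

Now fix a trimming, and divide the cells $x$ by the class it returns.

**Case 1:** it returns $\ell_x$. The conditional agreement is $k(R+2)/N\le1/k$. By (2) and $2\cdot2<3\cdot3$, this happens for at most one of the $kG$ cells. The contribution to the ECA is at most $1/(k^2G)$.

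**Case 2:** it returns a decoy of another cell in the group of $x$. The conditional agreement is $(R+7)/N\le3/k^2$. By (2) and $4\cdot4<5\cdot5$, all such $x$ lie in one group. The contribution is at most $3/(k^2G)$.

**Case 3:** it returns any other class. The conditional agreement is at most $8/N\le8/(k^2G)$, and so is the contribution.

The three contributions sum to at most $12/(k^2G)$. ∎

## F Proof of Proposition 6 and Corollary 2

Let $\lambda=\kappa m(1-a)$.

**Part 1, lower bound.** The bound in Corollary 1(1) only improves when the number of classes or the skew decreases, or when the MPA increases. With (1), this gives $\Phi\ge\max\{1/m,\ a^2/G\}$, where $G(G-1)=\lambda$. It remains to note that $G\le1+\sqrt\lambda\le\sqrt{2(1+\lambda)}$.

**Part 1, upper bound for $a\ge1/9$.** If $m<4$ or $\lambda<16$, the claimed expression is bounded below by an absolute constant, and $\Phi\le1$ suffices. Otherwise take
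$$G=\big\lfloor\tfrac12\min\{m,\sqrt\lambda\}\big\rfloor\ge2,\qquad r=\lfloor m/G\rfloor-1\ge1.$$
Since $\lfloor s\rfloor-1\ge s/3$ for $s\ge2$, we have $r\ge m/(3G)$. Proposition 4 with $\theta=1$ uses at most $m$ classes and gives
$$1-\mathrm{MPA}<\frac{3G^2}{\kappa m}\le1-a,\qquad\mathrm{MAA}=\frac1G\le\frac4m+\frac4{\sqrt\lambda}.$$
This has the required order, because $a\ge1/9$ and $\lambda\ge16$.

**Part 1, upper bound for $a<1/9$.** For $m<6$, again $\Phi\le1$ suffices. Otherwise take
$$G=\Big\lfloor\min\Big\{\sqrt{\kappa m/2},\ \frac m6\Big\}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac1{9a},\ \sqrt{\frac m{6G}}\Big\}\Big\rfloor,$$
reading $1/0$ as $\infty$. Both integers are at least 1. The split of Proposition 5 has at most $m/2+m/2$ classes, and its MPA is at least $1/(9k)\ge a$. Using $\lfloor s\rfloor\ge s/2$ for $s\ge1$,
$$\mathrm{MAA}\le\frac{12}{k^2G}=O\Big(\frac{a^2}G+\frac1m\Big)=O\Big(\frac{a^2}{\sqrt{\kappa m}}+\frac1m\Big).$$
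This has the required order, because $1+\lambda\le2\kappa m$.

**Part 2.** Here $a\ge1-G^2/m$, so the lower bound gives $\Phi\ge a^2/G\ge1/G-2G/m$.

For the upper bound, apply Proposition 4 with $r=\lfloor m/G\rfloor-1\ge1$ and $\theta=rG/m$. Then $1-2G/m\le\theta\le1$. The split has at most $m$ classes, and
$$1-\mathrm{MPA}<\frac{G(G-1)}{\kappa m},\qquad\mathrm{MAA}\le\frac1G+(1-\theta)\le\frac1G+\frac{2G}m.$$

Every model used above is a two-feature naive Bayes model. So is a witness for $\Phi\le1$, obtained by making $Y$ constant.

**Corollary 2.** The upper bounds are in Corollary 1. For the agreement ratio, take $a=\min\{1/2,(\kappa/m)^{1/4}\}$. Then $a^2/\sqrt{1+\lambda}\le\sqrt2/m$, so Part 1 gives $\Phi=O(1/m)$. The ratio is therefore $\Omega(am)$, as claimed.

For the disagreement ratio, use Proposition 4 with $G=2$ and $r=\lfloor m/2\rfloor-1\ge(m-3)/2$. The ratio exceeds $\kappa r/2$. ∎

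## G Proof of Proposition 7

**The guarantee.** Let $g(\mathbf x)$ be a most likely decision given $\mathbf x$, and let $\delta=\Pr(D\ne g)=1-\mathrm{MPA}$. Let $P$ consist of two classes with the largest thresholds, and let $U=\{\mathbf x:g(\mathbf x)\in P\}$. Define a measure by
$$\mu(\mathbf{xy})=\sum_{c\in P}\Pr(c,\mathbf x,\mathbf y)\quad\text{for }\mathbf x\in U,$$
and let it be zero elsewhere. Write $D_P$ for the original decision when only the classes in $P$ may compete. Then $D\in P$ implies $D=D_P$.

Conditioning on $C\in P$ and $\mathbf X\in U$ preserves conditional independence. By Proposition 1, some two-class trimming $h$ satisfies
$$\mu(h\ne D_P)\le\mu(g\ne D_P)\le\delta.$$
The second inequality holds because, on $U$, $g\ne D_P$ implies $g\ne D$. If a class of $P$ has no mass on $U$, any two-class trimming satisfies the first inequality. Extend $h$ to all $m$ classes by giving the others very large thresholds. This leaves it unchanged wherever a class of $P$ has positive posterior.

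Suppose that $\mathbf x\in U$ and $D\in P$ at the instance $\mathbf{xy}$. Every $c\notin P$ has $T_c\le T_D$, and hence $\Pr(c,\mathbf x,\mathbf y)\le\Pr(C=D,\mathbf x,\mathbf y)$. So $\Pr(\mathbf{xy})\le(m-1)\mu(\mathbf{xy})$ at all such instances. It follows that
$$\mathrm{MAA}\ge\Pr(h=D)\ge\Pr(D=g,\ g\in P)-(m-1)\delta.$$
By (1), we also have $\mathrm{MAA}\ge\Pr(D=g=c)$ for each of the $m-2$ classes $c\notin P$. Adding these $m-1$ inequalities gives $(m-1)\mathrm{MAA}\ge1-m\delta$.

**The construction.** Let $X$ and $Y$ take values in $[m-1]$. For $0<\eta<1$ and $c\in[m]$, set $T_c=\eta^{-4c}$ and
$$W_c(x)=\begin{cases}1&x=c-1\\\eta^2&x=c\\\eta&\text{otherwise,}\end{cases}\qquad V_c(y)=\begin{cases}1&y=c-1\\\eta&y=c\\0&\text{otherwise.}\end{cases}$$
The triples $(c,x,y)=(x+1,x,x)$ have weight 1, and all others have weight at most $\eta$. As $\eta\to0$, the law of $X$ therefore tends to uniform, and $\Pr(Y=X)\to1$.

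At the instance $(x,x)$, class $x$ scores $\eta^{4x+3}$, class $x+1$ scores $\eta^{4x+4}$, and all others score 0. Thus $\mathrm{MPA}\ge\Pr(D=X)\to1$.

For $x\ne x'$,
$$W_x(x)W_{x'}(x')=\eta^4<\eta^2\le W_{x'}(x)W_x(x').$$
By (2), a trimming returns class $x$ at $x$ for at most one $x$. Hence
$$\mathrm{MAA}\le\max_x\Pr(x)+\Pr(D\ne X)\ \longrightarrow\ \frac1{m-1}.\qquad∎$$

## H Proof of Proposition 8

Let $\hat{\mathbf X}$ be the chosen subset, and let $\mathbf X^\star$ be a feasible subset of largest MAA. By Corollary 1(2),
$$1-\mathrm{MAA}(\hat{\mathbf X})\le(\kappa m+1)\big(1-\mathrm{MPA}(\hat{\mathbf X})\big).$$
The guarantee follows from $\mathrm{MPA}(\hat{\mathbf X})\ge\mathrm{MPA}(\mathbf X^\star)\ge\mathrm{MAA}(\mathbf X^\star)$.

For the example, take the model of Appendix D with $G=2$, $\theta=1$ and $r=\lfloor m/2\rfloor-1$. It has $\mathrm{MAA}(\{X\})=1/2$, and $\delta=1-\mathrm{MPA}(\{X\})$ is below both $1/2$ and $1/(\kappa r)$. Choose $\eta$ with $\delta<\eta<\min\{1/2,1/(\kappa r)\}$.

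Add a binary feature $Z$, independent of the others given $C$, that reports the group of $C$ correctly with probability $1-\eta$. Since $Y$ already identifies the group, the decision is still $\ell_Y$. The two groups are equally likely, so $\mathrm{MPA}(\{Z\})=1-\eta$ and $\mathrm{MPA}(\emptyset)=1/2$. Give the leaders equal thresholds and the shadows very large ones. The resulting trimming to $\{Z\}$ returns $\ell_Z$, so $\mathrm{MAA}(\{Z\})=1-\eta$.

Let $X$, $Y$ and $Z$ cost 1, 2 and 1, with budget 1. The feasible subset of largest MPA is $\{X\}$, whose disagreement is $1/2$. The optimal disagreement is $\eta$. The ratio exceeds $\kappa r/2\ge\kappa(m-3)/4$. ∎

## I Proof of Proposition 9

Let the features take values in $\{0,1\}$. For $g\in\{0,1\}$, the leader $\ell_g$ has $Y=g$ and weight 2 at each of the four values of $\mathbf x$. For each $\mathbf x$, there are also $r$ shadows with $Y=x_1\oplus x_2$, weight 1 at $\mathbf x$, and weight 0 elsewhere. Given any class, the three features are independent.

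The most probable class is always $\ell_Y$. Given $\mathbf x$, it equals $\ell_{x_1\oplus x_2}$ except with probability $\delta=2/(r+4)\le8/m$.

Any naive Bayes classifier on $X_1,X_2$ maximizes nonnegative scores of the form $s_c(x_1x_2)=u_c(x_1)v_c(x_2)$. These satisfy $s_c(00)s_c(11)=s_c(01)s_c(10)$. Suppose that it returns $\ell_{x_1\oplus x_2}$ at all four inputs. By symmetry, we may assume that $\ell_0$ wins ties against $\ell_1$. Then
$$s_{\ell_0}(00)s_{\ell_0}(11)\ge s_{\ell_1}(00)s_{\ell_1}(11)=s_{\ell_1}(01)s_{\ell_1}(10)>s_{\ell_0}(01)s_{\ell_0}(10),$$
a contradiction. So it returns a different class at one of the four equally likely inputs. Its disagreement is at least $\frac14(1-\delta)+\frac34\delta\ge\frac14$. ∎
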